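\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand\E{\mathbb{E}}
\newcommand\Sc{\mathcal{S}}
\newcommand\Xc{\mathcal{X}}
\newcommand\Oc{\mathcal{O}}
\newcommand\dX{d_{\mathcal{X}}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Federated Stochastic Primal-dual Learning with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedSPD-DP, due to Li, Wang, Chang and Chi, is a primal-dual algorithm for federated learning. Each client takes part in a round with probability $p$, runs $Q$ local stochastic gradient steps, and adds Gaussian noise to its message. The main guarantee is an $\Oc(1/\sqrt{pTQ})$ error bound after $T$ rounds for convex and non-smooth problems, and its proof uses five lemmas and a virtual run of the algorithm. In this paper, we derive the bound from one identity at the server, the usual regret estimate at the clients, and the variance of one martingale. The leading term keeps its original constant, and the penalty parameter no longer has to grow with $T$. For the averaged iterates, we recover the printed inequality exactly for all sufficiently large $T$. Counterexamples show that it does not hold for every $T$. The version that we prove for every $T$ corrects one $\Oc(1/T)$ term and a factor $Q^2$ in the noise power.
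\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} federated learning (FL), clients keep their data and train a common model by exchanging messages with a parameter server (PS). The FedSPD-DP algorithm of Li, Wang, Chang and Chi \cite{source} adapts the alternating direction method of multipliers (ADMM) to this setting in three ways, and each complicates the analysis: $(i)$ local stochastic gradient descent (SGD): the subproblems are solved only approximately; $(ii)$ partial client participation (PCP): the PS averages new messages with old ones; $(iii)$ differential privacy (DP): the messages carry noise, and old noise keeps acting on later rounds.

The main theorem of that paper \cite[Theorem 2]{source} bounds the objective error plus the consensus error with all three features present. Its proof introduces a virtual sequence in which every client is active, estimates a variational gap function along it, transfers the estimate to the true iterates, and maximizes over a dual vector. We show that one can work directly with the true iterates and omit these steps.

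\subsection{Related works}
The proof in \cite{source} follows the work \cite{hong} on stochastic consensus over random networks. Earlier, the work \cite{ouyang} treated stochastic ADMM, and the work \cite{wei} treated random activation by weighting each block with its inverse activation probability. For private ADMM, the work \cite{dpadmm} considered one local step per round, while \cite{huanggong} and \cite{ryukim} allowed several. These three analyses have every client active. The later paper \cite{nonconvex} concerns non-convex problems and different algorithms. We know of no other proof of \cite[Theorem 2]{source}.

A second line of work regards ADMM as Douglas--Rachford splitting \cite{eckstein}. The work \cite{iutzeler} obtained an asynchronous ADMM by updating random blocks of the Douglas--Rachford variable. The work \cite{cyffers} added DP noise to such iterations, with a utility bound for contractive operators. Table~\ref{tab:summary} compares the settings.

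We borrow the Douglas--Rachford variable from \cite{eckstein,iutzeler} and the inverse-probability weights from \cite{iutzeler,wei}. Apart from its noise term, our potential is made of quantities that also telescope in \cite{source}. Our local estimate is the standard regret argument for proximal gradient steps \cite{zinkevich,duchi}, versions of which appear in \cite{source,huanggong,ryukim}. Finally, the work \cite{alacaoglu} pointed out that the maximum over dual vectors cannot be exchanged with the expectation in randomized primal-dual methods. This is repaired with auxiliary sequences in \cite{alacaoglu,xiaoliu}. In our setting a variance computation is enough.

\begin{table}[!t]
\centering
\caption{Settings of related convergence analyses}
\label{tab:summary}
\begin{tabular}{|c|c|c|c|c|}
\hline
Analysis & Local update & PCP & DP noise & Problem class\\ \hline
\cite{hong} & one step & \checkmark & $\times$ & convex\\ \hline
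\cite{dpadmm} & one step & $\times$ & \checkmark & convex\\ \hline
\cite{huanggong,ryukim} & several steps & $\times$ & \checkmark & convex\\ \hline
\cite{cyffers} & proximal map & \checkmark & \checkmark & contractive operator\\ \hline
\cite{source} and this paper & several steps & \checkmark & \checkmark & convex\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove the convergence theorem from two short lemmas, with no virtual sequence, gap function or maximization over dual vectors (Theorem~\ref{thm:main}). No result of the papers above is assumed.
\item We weaken the hypotheses. Any fixed penalty $\rho\ge1/2$ is allowed. When a client averages the $Q$ points it has just computed, no bound on the dual iterates is needed.
\item We determine the status of the printed inequality. It holds for all large $T$ (Corollary~\ref{cor:printed}) and fails in general (Proposition~\ref{prop:counter}).
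\end{itemize}
The privacy accounting in \cite[Theorem 1]{source} is a separate matter. We take the noise scale as given, and neither use nor re-examine the privacy claims.

{\bf Synopsis:} Sections \ref{sec:prelim} and \ref{sec:alg} describe the problem and the algorithm. Section \ref{sec:conv} states the results, and Section \ref{sec:concl} concludes. Appendices \ref{app:main}--\ref{app:client} contain the whole proof of Theorem~\ref{thm:main}. Appendices \ref{app:cor} and \ref{app:counter} serve only the comparison with the printed inequality.

{\bf Notation:} The norm $\|\cdot\|$ is Euclidean, $[N]=\{1,\dots,N\}$, $\partial R$ is the subdifferential of $R$, and $\operatorname{prox}_{\alpha R}(v)$ is the minimizer of $R(x)+\|x-v\|^2/(2\alpha)$.

\section{Problem Statement and Preliminaries}\label{sec:prelim}
The $N$ clients seek a minimizer $x^\star\in\mathbb{R}^d$ of $\sum_{i=1}^N F_i(x)$, where $F_i=f_i+R_i$. We work under the conditions of \cite[Assumptions 1--3 and Remark 1]{source}.

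\begin{assumption}\label{as:1}
Every $f_i$ is convex and differentiable. Every $R_i$ is closed and convex, with domain $\Xc$.
\end{assumption}

\begin{assumption}\label{as:2}
Conditionally on the past, a mini-batch gradient of $f_i$ at $x\in\Xc$ has mean $\nabla f_i(x)$, variance at most $\phi^2/b$ and norm at most $G$. Here $b$ is the batch size.
\end{assumption}

\begin{assumption}\label{as:3}
The set $\Xc$ has diameter $\dX\in(0,\infty)$, and $|R_i|\le G_R$ on $\Xc$. The initial dual vectors lie in the ball $\{\|\lambda\|\le\beta\}$, whose diameter is $d_\lambda=2\beta>0$.
\end{assumption}

\section{The FedSPD-DP Algorithm}\label{sec:alg}
\subsection{Update Rules}
Client $i$ holds a model $x_i^t$, a last inner iterate $x_i^{t,Q}$, a dual vector $\lambda_i^t$, and the noise $\xi_i^t$ in its latest message. The initial values are deterministic, with $x_i^0,x_i^{0,Q}\in\Xc$ and $\xi_i^0=0$. In round $t\ge1$, the PS averages the messages it has stored:
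\begin{equation}\label{eq:server}
x_0^t=\frac1N\sum_{i=1}^N\Big(x_i^{t-1}-\frac{\lambda_i^{t-1}}{\rho}+\xi_i^{t-1}\Big).
\end{equation}
It then draws a set $\Sc_t\subseteq[N]$ independently of the past, with $\Pr(i\in\Sc_t)=p_i>0$. A client outside $\Sc_t$ leaves all four variables unchanged. A client in $\Sc_t$ starts from $x_i^{t,0}=x_i^{t-1,Q}$ and computes
\begin{equation}\label{eq:inner}
x_i^{t,r+1}=\operatorname{prox}_{(\gamma_i^t+\rho)^{-1}R_i}\Big(\frac{\gamma_i^tx_i^{t,r}+\rho x_0^t+\lambda_i^{t-1}-g_i^{t,r}}{\gamma_i^t+\rho}\Big),\qquad 0\le r<Q,
\end{equation}
where $g_i^{t,r}$ is a mini-batch gradient at $x_i^{t,r}$. Its new model is
\begin{equation}\label{eq:rules}
\text{(A)}\quad x_i^t=\frac1Q\sum_{r=0}^{Q-1}x_i^{t,r}\qquad\text{or}\qquad
\text{(B)}\quad x_i^t=\frac1Q\sum_{r=1}^{Q}x_i^{t,r}.
\end{equation}
We cover both rules, because the convergence proof in \cite{source} uses (A), whereas the description of the algorithm there corresponds to (B). Finally, the client sets
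\begin{equation}\label{eq:dual}
\lambda_i^t=\lambda_i^{t-1}+\rho(x_0^t-x_i^t),
\end{equation}
draws a fresh $\xi_i^t\sim\mathcal{N}(0,\sigma_{i,t}^2I_d)$, and sends $x_i^t-\lambda_i^t/\rho+\xi_i^t$ to the PS.

In the proof of \cite[Lemma 6]{source}, the bounded-domain assumption is taken to mean that every updated dual vector has norm at most $d_\lambda$. Under rule (A) we need this only in mean square. Under rule (B) we do not need it.

\begin{assumption}\label{as:4}
(Rule (A) only) $\E\big[\|\lambda_i^t\|^2\mid i\in\Sc_t\big]\le d_\lambda^2$ for all $i\in[N]$ and $t\in[T]$.
\end{assumption}

\subsection{Noise Scale}
We say that the noise has level $V$ if
\begin{equation}\label{eq:noise}
d\,\sigma_{i,t}^2\le\frac{V}{(\rho+\gamma_i^t)^2}\quad\text{for all }i,t,\qquad\text{and we put}\qquad
V_0\triangleq\frac{32\,d\,G^2\ln(1.25/\delta)}{\max\{Q-1,1\}^2\,\epsilon^2}.
\end{equation}
The scale that \cite{source} prescribes for $(\epsilon,\delta)$-DP gives equality in \eqref{eq:noise} with $V=Q^2V_0$. The convergence proof there substitutes $V=V_0$ instead. We allow any $V\ge0$, so both values are covered.

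\section{Convergence Analysis}\label{sec:conv}
Let $\bar x_i^T=\frac1T\sum_{t=1}^Tx_i^t$ for $0\le i\le N$. The error criterion is
\begin{equation}\label{eq:H}
H_T\triangleq\sum_{i=1}^N\E\big[F_i(\bar x_i^T)-F_i(x^\star)\big]+\beta\sum_{i=1}^N\E\|\bar x_i^T-\bar x_0^T\|.
\end{equation}
This is the quantity that the proof in \cite{source} estimates. The statement there has $x_0^T$ in place of $\bar x_0^T$, which we treat as a misprint (see Proposition~\ref{prop:counter}). The step parameters are
\begin{equation}\label{eq:gamma}
\gamma_i^t=\frac{2\sqrt{Qp_iC\,t}}{\dX},\qquad\text{with $C$ of the form}\qquad
C(V)\triangleq G^2+2d_\lambda^2+\frac{2\phi^2}{b}+\frac{\rho V}{2}.
\end{equation}
For $C=C(V_0)$ and $\rho\ge\max_i\sqrt{\gamma_i^T}$, the inequality printed in \cite[Theorem 2]{source} is
\begin{equation}\label{eq:printed}
H_T\le\frac1T\sum_{i=1}^N\sup_{\|\lambda\|\le\beta}\E\big[J_i^0(\lambda)-J_i^T(\lambda)\big]
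+\frac1{2TQ}\sum_{i=1}^N\frac1{p_i}\Big(\rho(Q+1)\dX^2+\frac{Qd_\lambda^2}{\rho}+4G_R\Big)
+\sum_{i=1}^N\frac{2\dX\sqrt C}{\sqrt{TQp_i}},
\end{equation}
where $J_i^t(\lambda)=\big(F_i(x_i^t)-\ip{\lambda}{x_i^t-x_0^t}\big)/p_i$ and $x_0^0$ is the initial global model.

\subsection{Convergence Result}
Let $\Omega=\rho\dX^2/2+2G_R$ under rule (A), and $\Omega=G\dX$ under rule (B).

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:4} hold and let the noise have level $V$. Choose $\gamma_i^t$ by \eqref{eq:gamma} with $C=C(V)$. For any $T,Q\ge1$ such that $\rho\ge\min\{1/2,\sqrt{\gamma_i^T}\}$ for every $i$,
\begin{equation}\label{eq:main}
H_T\le\frac1T\sum_{i=1}^N\frac{1-p_i}{p_i}\Delta_i
+\frac1{2TQ}\sum_{i=1}^N\frac1{p_i}\Big(\rho Q\dX^2+\frac{Qd_\lambda^2}{\rho}+2\Omega\Big)
+\sum_{i=1}^N\frac{2\dX\sqrt C}{\sqrt{TQp_i}},
\end{equation}
where $\Delta_i\triangleq\E[F_i(x_i^0)-F_i(x_i^T)]+\beta\dX+\beta^2/\rho\le(G+\beta)\dX+2G_R+\beta^2/\rho$.
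\end{Theorem}
\textit{Proof:} See Appendix \ref{app:main}.

Under rule (A), the second and third terms of \eqref{eq:main} are exactly those of \eqref{eq:printed}. The first term differs by $\Oc(1/T)$. For large $T$ the slack in the third term pays for this difference, and also for the missing factor $Q^2$.

\begin{Corollary}\label{cor:printed}
Let Assumptions \ref{as:1}--\ref{as:4} hold, with noise of level $Q^2V_0$, $C=C(V_0)$ and $\rho\ge\max_i\sqrt{\gamma_i^T}$. Then \eqref{eq:printed} holds under either rule whenever $T\ge T_0$, where $T_0$ depends only on $G,G_R,\dX,\beta,Q$ and the $p_i$.
\end{Corollary}
\textit{Proof:} See Appendix \ref{app:cor}.

The restriction on $T$ cannot be removed.

\begin{Proposition}\label{prop:counter}
Take $C=C(V_0)$, $\rho\ge\max_i\sqrt{\gamma_i^T}$, the noise scale of \cite{source}, and either rule.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:printed} fails on a noise-free instance that satisfies Assumptions \ref{as:1}--\ref{as:3} and has $\|\lambda_i^t\|\le\beta$ throughout. It also fails there if $\bar x_0^T$ is replaced by $x_0^T$ in \eqref{eq:H}.
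\item[(ii)] Along a sequence of noisy instances with $N=p_1=1$ that satisfy Assumptions \ref{as:1}--\ref{as:3}, the right side of \eqref{eq:printed} tends to $0$ while $\liminf H_T\ge1/2$.
\end{enumerate}
\end{Proposition}
\textit{Proof:} See Appendix \ref{app:counter}.

\begin{Remark}
(Impact of the penalty) The original condition $\rho^2\ge\gamma_i^T$ and the bound $C\ge\rho V/2$ force $\rho^3\ge2Qp_iVT/\dX^2$. For fixed $V>0$, the last term of \eqref{eq:printed} then decays no faster than $T^{-1/3}$. Theorem~\ref{thm:main} allows a fixed $\rho\ge1/2$. For $p_i=p$ it therefore gives the rate $\Oc(1/\sqrt{pTQ})$ as $T\to\infty$ along a single run.
\end{Remark}

\begin{Remark}
(Impact of PCP) The first term of \eqref{eq:main} vanishes under full participation. The example in Proposition~\ref{prop:counter}(i) shows that the coefficient of $\beta\dX$ in $\Delta_i$ cannot be lowered. The proof of \cite[Lemma 4]{source} misses this contribution because it treats the global model as unchanged for an inactive client.
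\end{Remark}

\section{Conclusion}\label{sec:concl}
The convergence of FedSPD-DP rests on one fact: the step that a client would take in the variable $x_i+\lambda_i/\rho$ is known before the clients are sampled. Expanding a square then bounds the objective error, and summing the steps bounds the consensus error. Local SGD enters only through its regret, and the DP noise only through its variance.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Preliminaries}
Translate the models and add a constant to each $f_i$, so that $x^\star=0$ and $F_i(0)=0$. Then $\|x\|\le\dX$ on $\Xc$. Write
\[
z^t\triangleq x_0^t,\qquad \chi_i^t\triangleq\mathbf 1\{i\in\Sc_t\},\qquad
u_i^t\triangleq x_i^t+\lambda_i^t/\rho,\qquad e_i^t\triangleq z^t-x_i^{t-1}.
\]
Whatever the local steps produce, \eqref{eq:dual} gives
\begin{equation}\label{eq:u}
u_i^t=u_i^{t-1}+\chi_i^te_i^t,
\end{equation}
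and $e_i^t$ is determined before $\Sc_t$ is drawn. Define
\begin{align}
a_i^t&\triangleq F_i(x_i^t)-\ip{\lambda_i^t}{x_i^t},\notag\\
\Phi_i^t&\triangleq a_i^t+\frac\rho2\|u_i^t\|^2+\rho\|\xi_i^t\|^2
=F_i(x_i^t)+\frac\rho2\|x_i^t\|^2+\frac{\|\lambda_i^t\|^2}{2\rho}+\rho\|\xi_i^t\|^2.\label{eq:Phi}
\end{align}
All these vectors have finite second moments, since the local models are bounded and \eqref{eq:server} and \eqref{eq:dual} are linear.

\subsection{Two Lemmas}
The first lemma uses only the server and dual updates. The second is the regret bound for local SGD. They are proved in Appendices \ref{app:server} and \ref{app:client}.

\begin{Lemma}\label{lem:server}
For every $t\ge1$,
\[
\sum_{i=1}^N\E\Big[F_i(x_i^{t-1})+\frac\rho4\|e_i^t\|^2\Big]
\le\sum_{i=1}^N\Big(\frac1{p_i}\E\big[\Phi_i^{t-1}-\Phi_i^t+\chi_i^ta_i^t\big]+\rho d\sigma_{i,t}^2\Big).
\]
\end{Lemma}

\begin{Lemma}\label{lem:client}
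Let $\Gamma=(G+d_\lambda)^2/2$. If $\gamma_i^t$ is positive and nondecreasing in $t$, then
\[
\frac1{p_i}\sum_{t=1}^T\E[\chi_i^ta_i^t]\le\frac{\gamma_i^T\dX^2+2\Omega}{2Qp_i}+\sum_{t=1}^T\frac{\Gamma}{\gamma_i^t}.
\]
\end{Lemma}

\subsection{Completing the Proof of Theorem \ref{thm:main}}
Put $M_i=\sum_{t=1}^T(p_i-\chi_i^t)e_i^t$. Since $T(\bar x_0^T-\bar x_i^T)=\sum_te_i^t-(x_i^T-x_i^0)$, summing \eqref{eq:u} gives
\begin{equation}\label{eq:cons}
p_iT(\bar x_0^T-\bar x_i^T)=(1-p_i)(x_i^T-x_i^0)+\frac{\lambda_i^T-\lambda_i^0}{\rho}+M_i.
\end{equation}
The terms of $M_i$ are martingale differences, so $\E\|M_i\|^2=p_i(1-p_i)\sum_t\E\|e_i^t\|^2$. The Cauchy--Schwarz inequality and $\sqrt{AB}\le A/\rho+\rho B/4$ now yield
\begin{equation}\label{eq:consbound}
\beta T\,\E\|\bar x_i^T-\bar x_0^T\|\le\frac{1-p_i}{p_i}\Big(\beta\dX+\frac{\beta^2}\rho\Big)
+\frac{\beta}{\rho p_i}\E\|\lambda_i^T-\lambda_i^0\|+\frac\rho4\sum_{t=1}^T\E\|e_i^t\|^2.
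\end{equation}
The last sum also appears on the left of Lemma~\ref{lem:server}. The dual term is absorbed by the potential. Indeed, by \eqref{eq:Phi}, $\xi_i^0=0$ and $\|\lambda_i^0\|\le\beta$,
\begin{equation}\label{eq:ends}
\Phi_i^0-\Phi_i^T+\frac\beta\rho\|\lambda_i^T-\lambda_i^0\|
\le F_i(x_i^0)-F_i(x_i^T)+\frac{\rho\dX^2}2+\frac{d_\lambda^2-(\|\lambda_i^T\|-\beta)^2}{2\rho}.
\end{equation}
By convexity, $TF_i(\bar x_i^T)\le\sum_{t=1}^TF_i(x_i^{t-1})-\big(F_i(x_i^0)-F_i(x_i^T)\big)$. Add the expectation of this inequality to \eqref{eq:consbound} and sum over $i$. Applying Lemma~\ref{lem:server} for $t=1,\dots,T$, and then \eqref{eq:ends} and Lemma~\ref{lem:client}, we obtain
\begin{equation}\label{eq:master}
TH_T\le\sum_{i=1}^N\bigg[\frac{1-p_i}{p_i}\Delta_i+\frac1{2p_i}\Big(\rho\dX^2+\frac{d_\lambda^2}\rho+\frac{2\Omega}Q\Big)
+\frac{\gamma_i^T\dX^2}{2Qp_i}+\sum_{t=1}^T\Big(\frac\Gamma{\gamma_i^t}+\rho d\sigma_{i,t}^2\Big)\bigg].
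\end{equation}
This holds for any $\rho>0$ and any noise variances.

It remains to insert the parameters. By \eqref{eq:gamma},
\begin{equation}\label{eq:theta}
\sum_{t=1}^T\frac1{\gamma_i^t}\le\frac{2T}{\gamma_i^T},\qquad
\frac{\gamma_i^T\dX^2}{2Qp_i}=\frac{2TC}{\gamma_i^T}=\theta_i\triangleq\dX\sqrt{\frac{CT}{Qp_i}}.
\end{equation}
If $\rho^2\ge\gamma_i^T$, then $d\sigma_{i,t}^2\le V/\gamma_i^T$. If $\rho\ge1/2$, then $d\sigma_{i,t}^2\le V/(4\rho\gamma_i^t)\le V/(2\gamma_i^t)$. In both cases $\sum_td\sigma_{i,t}^2\le TV/\gamma_i^T$. As $\Gamma+\rho V/2\le C$, the last sum in \eqref{eq:master} is at most $\theta_i$. Dividing by $T$ gives \eqref{eq:main}. $\hfill\blacksquare$

\section{Proof of Lemma \ref{lem:server}}\label{app:server}
Let $P_i=\Phi_i^{t-1}-\frac\rho2\|u_i^{t-1}+e_i^t\|^2$. By \eqref{eq:u} and \eqref{eq:Phi}, whether or not client $i$ is active,
\[
\Phi_i^{t-1}-\Phi_i^t+\chi_i^t\big(a_i^t+\rho\|\xi_i^t\|^2\big)=\chi_i^tP_i.
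\]
Since $P_i$ is independent of $\chi_i^t$, the right side of the lemma equals $\sum_i\E P_i$. Write $x_i,\lambda_i,\xi_i$ for the values at time $t-1$, and let $z=z^t$ and $e_i=z-x_i$. Then
\begin{align*}
\sum_iP_i&\overset{(a)}=\sum_i\Big(F_i(x_i)+\frac\rho2\|x_i\|^2-\frac\rho2\|z\|^2-\ip{\lambda_i}{z}+\rho\|\xi_i\|^2\Big)\\
&\overset{(b)}=\sum_i\Big(F_i(x_i)+\frac\rho2\|e_i\|^2-\rho\ip{\xi_i}{z}+\rho\|\xi_i\|^2\Big)\\
&=\sum_i\Big(F_i(x_i)+\frac\rho4\|e_i\|^2+\rho\big\|\xi_i-\tfrac12e_i\big\|^2-\rho\ip{\xi_i}{x_i}\Big),
\end{align*}
where $(a)$ uses $u_i^{t-1}+e_i=z+\lambda_i/\rho$, and $(b)$ uses \eqref{eq:server} in the form $\sum_i\lambda_i=\rho\sum_i(x_i+\xi_i-z)$.

Finally, $\E\ip{\xi_i}{x_i}=0$. To see this, condition on the last round before $t$ in which client $i$ was active. In that round $\xi_i$ was drawn, with mean zero, after $x_i$ had been computed. If there is no such round, then $\xi_i=0$. Dropping $\rho\|\xi_i-\frac12e_i\|^2$ proves the lemma. $\hfill\blacksquare$

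\section{Proof of Lemma \ref{lem:client}}\label{app:client}
We omit the index $i$. In an active round $t$, write $v_r=x^{t,r}$, $s_r=v_{r+1}-v_r$, $g_r=g^{t,r}$ and $\gamma=\gamma^t$. By \eqref{eq:dual}, the optimality condition of \eqref{eq:inner} reads
\[
\lambda^t+\rho(x^t-v_{r+1})-\gamma s_r-g_r\in\partial R(v_{r+1}).
\]
The convexity of $f$ and $R$, together with $f(0)+R(0)=0$, gives
\begin{align}
f(v_r)+R(v_{r+1})&\le\ip{\nabla f(v_r)}{v_r}+\ip{\lambda^t+\rho(x^t-v_{r+1})-\gamma s_r-g_r}{v_{r+1}}\notag\\
&\le\ip{\lambda^t}{v_{r+1}}+\frac\rho2\big(\|x^t\|^2-\|v_{r+1}\|^2\big)
+\frac\gamma2\big(\|v_r\|^2-\|v_{r+1}\|^2-\|s_r\|^2\big)-\ip{g_r}{s_r}+\nu_r,\label{eq:step}
\end{align}
where $\nu_r=\ip{\nabla f(v_r)-g_r}{v_r}$ has conditional mean zero. The function
\[
h(v)\triangleq F(v)-\ip{\lambda^t}{v}+\frac\rho2\big(\|v\|^2-\|x^t\|^2\big)
\]
is convex, and $h(x^t)=a^t$. Set
\[
(v_r',\,q_r,\,\psi)=\begin{cases}
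\big(v_r,\ \lambda^t-g_r,\ R+\frac\rho2\|\cdot\|^2\big)&\text{under rule (A)},\\[2pt]
\big(v_{r+1},\ -g_r,\ -f\big)&\text{under rule (B)},
\end{cases}
\qquad W_t\triangleq\psi+\frac{\gamma^t}2\|\cdot\|^2.
\]
Under either rule, $x^t$ is the average of $v_0',\dots,v_{Q-1}'$, the function $\psi$ varies by at most $\Omega$ on $\Xc$, and $\E[\|q_r\|^2\mid\chi^t=1]\le2\Gamma$. Rearranging \eqref{eq:step} gives
\[
h(v_r')\le W_t(v_r)-W_t(v_{r+1})+\ip{q_r}{s_r}-\frac\gamma2\|s_r\|^2+\nu_r
\le W_t(v_r)-W_t(v_{r+1})+\frac{\|q_r\|^2}{2\gamma}+\nu_r.
\]
Average over $r$ and apply Jensen's inequality to $h$. Since $x^{t,Q}=x^{t-1,Q}$ in an inactive round,
\[
\E[\chi^ta^t]\le\frac1Q\E\big[W_t(x^{t-1,Q})-W_t(x^{t,Q})\big]+\frac{p\,\Gamma}{\gamma^t}.
\]
Now sum over $t$. The $\psi$ terms telescope to at most $\Omega$. The quadratic terms add up to at most $\gamma^T\dX^2/2$, by summation by parts, because $\gamma^t$ is nondecreasing and $0\le\|x^{t,Q}\|^2\le\dX^2$. Dividing by $p$ proves the lemma. $\hfill\blacksquare$

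\section{Proof of Corollary \ref{cor:printed}}\label{app:cor}
Since $C\ge8\beta^2$, we have $\rho^4\ge32Qp_i\beta^2T/\dX^2$, and so $\rho\ge Q^2$ for large $T$. Then $\rho d\sigma_{i,t}^2\le Q^2V_0/(4\gamma_i^t)\le\rho V_0/(4\gamma_i^t)$. Also $\Gamma\le\frac34(G^2+2d_\lambda^2)$. By \eqref{eq:theta}, the last sum in \eqref{eq:master} is therefore at most $\frac34\theta_i$. Compared with $T$ times the third term of \eqref{eq:printed}, client $i$ has
\[
\theta_i/4\ge\beta\dX\sqrt{T/(2Qp_i)}
\]
to spare. Take $\lambda=0$ in the supremum in \eqref{eq:printed}. The first two terms for client $i$ in \eqref{eq:master} then exceed their counterparts by at most $G\dX+2G_R+(\beta\dX+\beta^2+G\dX)/p_i$. This is less than $\theta_i/4$ for large $T$. $\hfill\blacksquare$

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
Both examples have $d=1$, $\Xc=[0,1]$, exact gradients, and $F_i(x)=\rho\eta x$ on $\Xc$ for some $\eta>0$. Thus $x^\star=0$. Let $w_i^t=u_i^t-\eta$, and let $\Pi$ be the projection onto $[0,1]$. In an active round, \eqref{eq:inner} iterates a contraction with factor $\gamma_i^t/(\gamma_i^t+\rho)$ and fixed point $\Pi(w_i^t)$. Hence, under either rule,
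\begin{equation}\label{eq:exact}
|x_i^t-\Pi(w_i^t)|\le\frac{1+\gamma_i^t/\rho}{Q}.
\end{equation}

\subsection{Proof of (i)}
Let $N=2$, with one uniformly chosen client active in each round. Fix $0<\kappa<1/4$ and an integer $n>1/\kappa$. Take
\[
\eta=1/n,\quad T=8n+1,\quad\rho=Q,\quad\beta=\kappa\rho,\quad f_i=0,\quad x_i^0=x_i^{0,Q}=x_0^0=1,\quad\lambda_i^0=\rho\eta.
\]
Then $G=\phi=0$, $G_R=\rho\eta$, there is no noise, and $\gamma_i^t=4\kappa\rho\sqrt{Qt}\le\rho^2$ for $Q\ge T\ge t$.

Let $Q\to\infty$. By \eqref{eq:exact}, on each of the $2^T$ sample paths the variables $x_i^t$ and $\lambda_i^t/\rho$ converge to those of the iteration with $x_i^t=\Pi(w_i^t)$. In that iteration $w_i^0=1$. As long as $w_1^t,w_2^t\le1$, we have $\lambda_i^t/\rho=\eta+\min\{w_i^t,0\}$ and $z^{t+1}=(|w_1^t|+|w_2^t|)/2-\eta$. By \eqref{eq:u}, the active client $i$ performs
\begin{equation}\label{eq:walk}
w_i\leftarrow\frac{w_i+|w_j|}2-\eta,\qquad j\ne i.
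\end{equation}
This preserves the interval $[-2\eta,1]$. Hence $|\lambda_i^t|/\rho\le\eta<\kappa$ in the limit, and $|\lambda_i^t|\le\beta$ for large $Q$.

By \eqref{eq:walk}, $\E[x_1^t+x_2^t]\ge\E[w_1^t+w_2^t]\ge2-\eta t$. Summing over $t\le2n$ gives
\begin{equation}\label{eq:objlow}
T\,\E[\bar x_1^T+\bar x_2^T]\ge2n-1.
\end{equation}
Next, $m^t=\max\{w_1^t,w_2^t,2\eta\}$ never increases. Two consecutive rounds with different active clients lower it by at least $\eta$ or bring it to $2\eta$. Split the first $8n$ rounds into $4n$ consecutive pairs. The number of pairs of this kind has mean $2n$ and variance $n$, so by Chebyshev's inequality it is below $n$ with probability at most $\eta$. Hence $\E m^{T-1}\le3\eta$, which gives $\E x_i^T\le3\eta$ and $\E|z^T|\le3\eta$.

Taking expectations in \eqref{eq:cons} and using $\lambda_i^T/\rho\le\eta$, we get $T\,\E|\bar x_i^T-\bar x_0^T|\ge1-3\eta$. Together with \eqref{eq:objlow}, this yields
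\[
\lim_{Q\to\infty}TH_T/\rho\ge2+2\kappa-\Oc(\eta).
\]
After multiplication by $T/\rho$, the three terms of \eqref{eq:printed} tend to $\Oc(\eta)$, $2+8\kappa^2$ and $0$. As $2\kappa>8\kappa^2$, inequality \eqref{eq:printed} fails for large $n$ and $Q$. With $x_0^T$ in place of $\bar x_0^T$, \eqref{eq:objlow} gives $T\sum_i\E|\bar x_i^T-z^T|\ge2n-55$, so it fails again.

On the same scale, the right side of \eqref{eq:main} tends to $2+2\kappa+10\kappa^2+\Oc(\eta)$, where $2\kappa$ comes from $\beta\dX$. Letting $\kappa\to0$ shows that the coefficient of $\beta\dX$ cannot be lowered.

\subsection{Proof of (ii)}
Take $N=p_1=1$, $f_1(x)=x$, $R_1=0$ on $[0,1]$, $G=\beta=1$, $\phi=0$ and $\lambda_1^0=0$, so that $\eta=1/\rho$. Let $Q=T^2$ and $\rho=3T^{3/4}$, and choose $\epsilon$ so that $\rho V_0=2$. Then $C(V_0)=10$ and $\gamma_1^T=2\sqrt{10}\,T^{3/2}\le\rho^2$. The prescribed noise satisfies $\sigma_{1,t}^2\ge Q^2/(2\rho^5)\to\infty$ as $T\to\infty$.

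By \eqref{eq:server} and \eqref{eq:dual}, $u_1^t=x_1^{t-1}+\xi_1^{t-1}$. Uniformly for $2\le t\le T$, the event $\xi_1^{t-1}\ge2$ has probability $1/2-o(1)$, and on this event \eqref{eq:exact} gives $x_1^t\ge1-o(1)$. Hence $H_T\ge1/2-o(1)$. On the other hand, $\E z^T=\E[2x_1^{T-1}-x_1^{T-2}]$ is bounded, so the right side of \eqref{eq:printed} is $\Oc(T^{-1/4})$. Unlike the first example, this one does not keep the dual iterates bounded. $\hfill\blacksquare$

\end{document}
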